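\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,cite,fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\repname}{}
\newtheorem*{repinner}{\repname}
\newenvironment{restated}[1]
  {\renewcommand{\repname}{Proposition~\ref{#1}}\begin{repinner}}{\end{repinner}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\prox}{\mathsf{prox}}
\newcommand{\St}{\mathcal{S}_{\tau}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\ub}{\bm{u}}
\newcommand{\db}{\bm{\delta}}
\newcommand{\D}{\bm{D}}
\newcommand{\M}{\bm{M}}
\newcommand{\W}{\bm{W}}
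\newcommand{\Q}{\bm{Q}}
\newcommand{\I}{\bm{I}}

\title{A Short Proof of the Error Bounds for the\\
Approximate Total Variation Proximal Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal operator of total variation (TV) is usually computed by an inner
iteration. A cheap substitute is to soft-threshold once in a redundant Haar frame.
Chandler, Shoushtari, Wohlberg, and Kamilov proved that this substitute is an
inexact TV proximal operator in two standard senses, with errors controlled by its
scaling parameter. We give a proof of their theorem in a few lines, using the
inequality that characterizes a projection and one completed square. The proof
treats anisotropic and isotropic TV together, in every dimension. Its constants
match or improve the original ones, and explicit signals show that they are
asymptotically optimal.
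\end{abstract}

\section{Introduction}

A common way to recover an image $\x\in\R^n$ from noisy linear data is to minimize
the sum of a data-fit term and a multiple of the total variation
(TV)~\cite{ROF}. On a $d$-dimensional grid with $n$ pixels, let
$\D:\R^n\to\R^{nd}$ be the discrete gradient. Both usual forms of TV can be written as
\begin{equation}\label{eq:tv}
  h(\x)=\sum_{b=1}^{N}\big\|[\D\x]_b\big\|,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and the coordinates of $\R^{nd}$ are divided
into $N$ blocks. For \emph{anisotropic} TV each difference is its own block, so
$N=nd$. For \emph{isotropic} TV the $d$ differences at a pixel form a block, so $N=n$.

Proximal algorithms access $h$ through the map
\[
  \prox_{\tau h}(\z):=\operatorname*{arg\,min}_{\x\in\R^n}
  \Big\{\tfrac12\|\x-\z\|^2+\tau h(\x)\Big\},\qquad \tau>0,
\]
which for images has to be computed iteratively. Kamilov~\cite{Kam17,Kam16} proposed
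replacing it by a closed-form operator $\St$. The main theorem of Chandler,
Shoushtari, Wohlberg, and Kamilov~\cite[Proposition~3]{CSWK} bounds the resulting
error in two ways: $\St(\z)$ is the exact proximal point of an input within
$O(\tau)$ of $\z$, and $(\z-\St(\z))/\tau$ is an $O(\tau)$-subgradient of $h$ at
$\St(\z)$.

Their proof is carried out in the space of Haar coefficients, to which $h$ is first
lifted. The first bound uses the subdifferential sum and chain rules and a lemma on
the size of subgradients. The second pulls a subgradient inequality back to $\R^n$,
estimates the distance from the thresholded coefficients to the range of the frame,
and converts this estimate between norms. We show that none of these steps is needed
once $h$ is written as a maximum of linear functions. Our contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item We give a short proof of the theorem. It compares two points of one convex set:
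the point $\p$ that produces $\St(\z)$, and a point $\q$ that attains the maximum
defining $h(\St(\z))$. Both errors are read off from $\q-\p$. The same setup gives
the other two propositions of~\cite{CSWK}.
\item We determine the best constants in the theorem, up to a factor that tends to
one on large grids. They are the constants that the short proof produces.
\end{enumerate}

\section{Related Work}\label{sec:related}

Writing TV as a maximum over a product of balls is the basis of the dual algorithms
of Chambolle~\cite{Cha} and of Beck and Teboulle~\cite{BT}. Our starting
formula~\eqref{eq:dual} is the first step, from zero, of dual gradient projection.
It is not new: an equivalent formula is derived in the proof
of~\cite[Proposition~2]{CSWK}, although it is not used there for the error bounds.
In one dimension, the identification of shift-invariant Haar shrinkage with an explicit
diffusion step is due to Steidl et al.~\cite{SWBMW}. Algorithms that take a single
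dual step per outer iteration are studied in~\cite{KMMR}.

Shrinkage in a tight frame is known to be the proximal operator of a convex function,
for which formulas are available~\cite{HHNPSS,MR}. The closest general theory is that
of the proximal cocompositions of Combettes~\cite{Com}, developed further by Combettes
and Cornejo~\cite{CC}. The function $\widehat h$ in~\eqref{eq:hhat} is a special case
of~\cite[Propositions~3.2(ii) and~3.10(ii)]{CC}, and our inequality~\eqref{eq:key}
is a concrete form of the inclusion behind~\cite[Proposition~3.11(ii)]{CC}. This theory
offers another route to the second error bound: construct $\widehat h$, prove that
$\St=\prox_{\widehat h}$, and bound $h-\widehat h/\tau$ uniformly, as Yu~\cite{Yu} does
for the proximal average. Our proof needs no surrogate function, and its constant is
half of the one given by the estimate $0\le h-\widehat h/\tau\le2\tau dN$.

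The two notions of inexactness are those called types~3 and~2 by Salzo and
Villa~\cite{SV}; see~\cite{LV} for a recent comparison of such notions. It is classical
that an approximate maximizer is an $\epsilon$-subgradient of a support
function~\cite[Chapter~XI]{HUL}, and Villa et al.~\cite{VSBV} certify inexact proximal
points by dual quantities of this kind. What we add is a direct and asymptotically
sharp estimate of this certificate for $\St$.

\section{Approximating Total Variation}

\subsection{Method}

On a periodic grid, let $[\D_j\z]_i=z_{i+e_j}-z_i$ and $[\M_j\z]_i=z_{i+e_j}+z_i$,
where $e_j$ is the unit step in direction $j$. Stacking these for $j=1,\dots,d$ gives
$\D$ and $\M$. Because $(a+b)^2+(a-b)^2=2a^2+2b^2$, the Haar frame
\begin{equation}\label{eq:frame}
  \W:=\frac{1}{2\sqrt d}\begin{bmatrix}\M\\ \D\end{bmatrix}
  \qquad\text{satisfies}\qquad \W\T\W=\I,
  \qquad\text{and hence}\qquad \|\D\|\le2\sqrt d .
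\end{equation}
Let $\mathcal T_\lambda$ keep the first $nd$ coefficients and replace each block
$\ub_b$ of the last $nd$ by $\max(\|\ub_b\|-\lambda,0)\,\ub_b/\|\ub_b\|$, with zero
blocks left unchanged. The operator of~\cite{Kam17,Kam16,CSWK} is
\begin{equation}\label{eq:S}
  \St(\z):=\W\T\,\mathcal T_{2\tau\sqrt d}(\W\z).
\end{equation}
Propositions~\ref{prop:prox}--\ref{prop:main} use no property of $\M$ and $\D$ other
than~\eqref{eq:frame}. They therefore hold for every boundary convention with
$\W\T\W=\I$.

\subsection{Theoretical Analysis}

We state the three results of~\cite{CSWK} with their original numbering. Each holds
for both forms of TV and every $\tau>0$. The proofs, which are independent of one
another, are in Section~\ref{sec:appendix}.

\begin{proposition}\label{prop:prox}
There is a convex function $\widehat h:\R^n\to\R$ with $\St=\prox_{\widehat h}$.
\end{proposition}

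Being finite, $\widehat h$ is proper and closed. An algorithm that calls $\St$ is thus
an exact proximal algorithm for a modified regularizer.

The second result relates $\St$ to the Huber smoothing of TV,
\[
  \widetilde h(\z):=\sum_{b=1}^N\psi_{4d\tau}([\D\z]_b),\qquad
  \psi_\theta(\ub):=\begin{cases}
     \|\ub\|^2/(2\theta), & \|\ub\|\le\theta,\\
     \|\ub\|-\theta/2, & \|\ub\|>\theta.
  \end{cases}
\]

\begin{proposition}\label{prop:huber}
For every $\z\in\R^n$ we have $\St(\z)=\z-\tau\nabla\widetilde h(\z)$, and
$\nabla\widetilde h$ is $(1/\tau)$-Lipschitz.
\end{proposition}

The main theorem compares $\St$ with the proximal operator of $h$ itself. It uses the
following standard notion.

\begin{definition}\label{def:sub}
For a convex $f:\R^n\to\R$ and $\epsilon\ge0$, the set $\partial_\epsilon f(\x)$
consists of all $\bm g$ such that $f(\y)\ge f(\x)+\ip{\bm g}{\y-\x}-\epsilon$ for every
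$\y\in\R^n$. The subdifferential is $\partial f:=\partial_0f$.
\end{definition}

\begin{proposition}[Main theorem]\label{prop:main}
Let $\epsilon_1=4\sqrt{dN}$ and $\epsilon_2=dN$. For every $\z\in\R^n$,
\begin{enumerate}[label=(\alph*)]
\item $\St(\z)=\prox_{\tau h}(\z+\db)$ for some $\db$ with $\|\db\|\le\tau\epsilon_1$;
\item $\z-\St(\z)\in\tau\,\partial_{\tau\epsilon_2}h(\St(\z))$.
\end{enumerate}
\end{proposition}

With its constant set to zero, either part would say that
$\St(\z)=\prox_{\tau h}(\z)$. Table~\ref{tab:constants} compares our constants with
those obtained in the proof in~\cite{CSWK}.

\begin{table}[ht]
\centering
\caption{Constants in Proposition~\ref{prop:main}.}\label{tab:constants}
\smallskip
\begin{tabular}{lcc}
\toprule
 & $\epsilon_1$ & $\epsilon_2$\\
\midrule
Chandler et al.~\cite{CSWK}, both forms & $4d\sqrt n$ & $4nd^2$\\
This paper, anisotropic & $4d\sqrt n$ & $nd^2$\\
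This paper, isotropic & $4\sqrt{dn}$ & $nd$\\
\bottomrule
\end{tabular}
\end{table}

\section{Worst-Case Validation}

Reconstruction experiments with $\St$ can be found in~\cite{CSWK}. Here we test the
theory on signals for which $\St$ can be computed by hand. Nothing in this section is
used to prove Propositions~\ref{prop:prox}--\ref{prop:main}.

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Consider either form of TV on the periodic grid $\Z_m^d$, with $m\ge6$ even, and any
$\tau>0$. Any constants for which parts (a) and (b) of Proposition~\ref{prop:main} hold
for all $\z$ satisfy $\epsilon_1\ge(1-4/m)\,4\sqrt{dN}$ and
$\epsilon_2\ge(1-4/m)\,dN$, respectively.
\end{proposition}

The first bound comes from a checkerboard of slowly varying amplitude, and the second
from a triangle wave.

\subsection{Discussion}

The introduction and conclusion of~\cite{CSWK} also describe $\St$ as decreasing TV.
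This is not asserted in their propositions, and Proposition~\ref{prop:huber} gives
descent only for $\widetilde h$. On periodic grids, the inequality
$h(\St(\z))\le h(\z)$ holds for anisotropic TV but can fail for isotropic TV. We verify
both statements at the end of the Appendix.

\section{Conclusion}

The Haar shrinkage approximation of the TV proximal operator is determined by one
projection onto a product of balls. Both error bounds of Chandler et al.\ follow
directly from this description, and the resulting constants are asymptotically the
best possible.

\section{Appendix}\label{sec:appendix}

We use two textbook facts~\cite[Proposition~16.44 and Theorem~3.16]{BC}. For a convex
$f:\R^n\to\R$, we have $\x=\prox_f(\z)$ if and only if $\z-\x\in\partial f(\x)$. The
projection $\Pc$ onto a nonempty closed convex set satisfies
$\ip{\q-\Pc(\ub)}{\ub-\Pc(\ub)}\le0$ for all $\q$ in the set, and is consequently
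nonexpansive.

Let $\Pc$ be the projection onto
$\Bc:=\{\q\in\R^{nd}:\|\q_b\|\le1\text{ for all }b\}$. Every $\q\in\Bc$ has
$\|\q\|^2\le N$, and
\begin{equation}\label{eq:max}
  h(\y)=\max_{\q\in\Bc}\ip{\q}{\D\y}.
\end{equation}
Fix $\z$ and write $\x:=\St(\z)$. On the difference coefficients,
$\mathcal T_\lambda$ is the map $\ub\mapsto\ub-\lambda\Pc(\ub/\lambda)$. Taking
$\ub=\D\z/(2\sqrt d)$ and $\lambda=2\tau\sqrt d$ in~\eqref{eq:S}, and using
$\W\T\W=\I$, gives
\begin{equation}\label{eq:dual}
  \x=\z-\tau\D\T\p,\qquad \p:=\Pc\Big(\frac{\D\z}{4d\tau}\Big)\in\Bc .
\end{equation}
The projection inequality reads $\ip{\q-\p}{\D\z-4d\tau\p}\le0$. Substituting
$\z=\x+\tau\D\T\p$ turns it into
\begin{equation}\label{eq:key}
  \ip{\q-\p}{\D\x}\le\tau\ip{\q-\p}{\Q\p}\quad\text{for all }\q\in\Bc,
  \qquad\text{where }\Q:=4d\,\I-\D\D\T .
\end{equation}
We write $\|\ub\|_{\Q}^2:=\ip{\ub}{\Q\ub}$. By~\eqref{eq:frame},
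$0\le\|\ub\|_{\Q}^2\le4d\|\ub\|^2$.

\section*{Proof of Proposition~\ref{prop:prox}}

\begin{restated}{prop:prox}
There is a convex function $\widehat h:\R^n\to\R$ with $\St=\prox_{\widehat h}$.
\end{restated}
\begin{proof}
The function
\begin{equation}\label{eq:hhat}
  \widehat h(\y):=\tau\max_{\q\in\Bc}
  \Big\{\ip{\q}{\D\y}-\frac\tau2\|\q\|_{\Q}^2\Big\}
\end{equation}
is finite and convex, and does not depend on $\z$. Since
$2\ip{\q-\p}{\Q\p}\le\|\q\|_{\Q}^2-\|\p\|_{\Q}^2$, inequality~\eqref{eq:key} shows that
$\p$ attains the maximum at $\y=\x$. The slope of the corresponding affine function,
$\tau\D\T\p=\z-\x$, therefore lies in $\partial\widehat h(\x)$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:huber}}

\begin{restated}{prop:huber}
For every $\z\in\R^n$ we have $\St(\z)=\z-\tau\nabla\widetilde h(\z)$, and
$\nabla\widetilde h$ is $(1/\tau)$-Lipschitz.
\end{restated}
\begin{proof}
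The gradient $\nabla\psi_\theta(\ub)=\ub/\max(\theta,\|\ub\|)$ is the projection of
$\ub/\theta$ onto the unit ball. Hence
$\nabla\widetilde h(\z)=\D\T\Pc(\D\z/(4d\tau))$, and the identity is~\eqref{eq:dual}.
The Lipschitz constant is at most $\|\D\|^2/(4d\tau)\le1/\tau$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:main}}

\begin{restated}{prop:main}
Let $\epsilon_1=4\sqrt{dN}$ and $\epsilon_2=dN$. For every $\z\in\R^n$,
\begin{enumerate}[label=(\alph*)]
\item $\St(\z)=\prox_{\tau h}(\z+\db)$ for some $\db$ with $\|\db\|\le\tau\epsilon_1$;
\item $\z-\St(\z)\in\tau\,\partial_{\tau\epsilon_2}h(\St(\z))$.
\end{enumerate}
\end{restated}
\begin{proof}
Choose $\q\in\Bc$ with $h(\x)=\ip{\q}{\D\x}$. For all $\bm r\in\Bc$ and $\y\in\R^n$,
\eqref{eq:max} gives
\begin{equation}\label{eq:minorant}
  h(\y)\ge\ip{\bm r}{\D\y}=h(\x)+\ip{\D\T\bm r}{\y-\x}-\ip{\q-\bm r}{\D\x}.
\end{equation}

\textbf{Part (a).} Taking $\bm r=\q$ shows that $\D\T\q\in\partial h(\x)$. Thus
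$\x=\prox_{\tau h}(\x+\tau\D\T\q)=\prox_{\tau h}(\z+\db)$ with $\db:=\tau\D\T(\q-\p)$,
and $\|\db\|\le\tau\cdot2\sqrt d\cdot2\sqrt N$.

\textbf{Part (b).} Take $\bm r=\p$. By~\eqref{eq:key}, the term subtracted
in~\eqref{eq:minorant} is at most
\[
  \tau\ip{\q-\p}{\Q\p}
  =\frac\tau4\Big(\|\q\|_{\Q}^2-\|\q-2\p\|_{\Q}^2\Big)\le\tau dN .
\]
Hence $(\z-\x)/\tau=\D\T\p\in\partial_{\tau dN}h(\x)$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Assign to pixel $i$ the residue $s=i_1+\dots+i_d\bmod m$. Each residue belongs to $n/m$
pixels and $N/m$ blocks. Put $c:=\sqrt{N/(nd)}$. For a sequence $v$ on $\Z_m$, write
$v'(s):=v(s+1)-v(s)$, and let $E(v)\in\R^{nd}$ have all $d$ entries at pixel $i$ equal to
$c\,v(s)$. Its blocks at that pixel have norm $|v(s)|$. If $z_i=4d\tau c\,f(s)$ and
$|f'|\le1$, then~\eqref{eq:dual} gives
\[
  \p=E(f'),\qquad \D\x=4d\tau E(w'),\qquad
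  w(s):=\tfrac14\big(f(s-1)+2f(s)+f(s+1)\big).
\]

\textbf{The constant $\epsilon_1$.} For $0\le s\le m$ let $f(s)=(-1)^sa(s)$, where
$a(s)=\frac12-s(m-s)/m^3$. Then $\frac12-\frac1{4m}\le a\le\frac12$, so $|f'|\le1$, and
\[
  f'(s)=-(-1)^s\big(a(s)+a(s+1)\big),\qquad w'(s)=(-1)^s/m^3
  \qquad(1\le s\le m-2).
\]
Suppose that $\x=\prox_{\tau h}(\z+\db)$. The subgradients at $\x$ of the support function
of a compact convex set are the points of that set maximizing
$\ip{\cdot}{\x}$~\cite[Corollary~23.5.3]{Roc}. Applied to $\D\T\Bc$, this gives
$\db=\tau\D\T(\q-\p)$ for some $\q\in\Bc$ with $\ip{\q}{\D\x}=h(\x)$. The last equality
forces $\q_b=[\D\x]_b/\|[\D\x]_b\|$ whenever $[\D\x]_b\ne\bm0$. For $1\le s\le m-2$ the
entries of $\q-\p$ therefore have sign $(-1)^s$ and modulus at least
$c(2-\frac1{2m})$. It follows that $|\delta_i|\ge\tau dc(4-\frac1m)$ for
$2\le s\le m-2$. Since $dc\sqrt n=\sqrt{dN}$,
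\[
  \|\db\|\ge\tau\sqrt{dN}\,\Big(4-\frac1m\Big)\sqrt{1-\frac3m}
  \ge\Big(1-\frac4m\Big)\,4\tau\sqrt{dN}.
\]

\textbf{The constant $\epsilon_2$.} Let $f(s)=\frac12\min(s,m-s)$ for $0\le s\le m$.
Part (b), with $\y=\bm0$ in Definition~\ref{def:sub}, requires
\[
  \tau\epsilon_2\ge\sum_{b=1}^N\Big(\|[\D\x]_b\|-\ip{\p_b}{[\D\x]_b}\Big).
\]
Every term is nonnegative. For all but four residues we have $w'=f'=\pm\frac12$, and the
corresponding terms equal $2d\tau-d\tau$. The sum is thus at least $(1-4/m)\,\tau dN$.
\end{proof}

\section*{The Effect of $\St$ on TV}

\textbf{Anisotropic TV.} Here~\eqref{eq:dual} reads
$x_i=z_i+\tau\sum_k\operatorname{clip}\big((z_k-z_i)/(4d\tau)\big)$, where $k$ runs over
the $2d$ neighbors $i\pm e_j$ and $\operatorname{clip}$ is the projection onto $[-1,1]$.
This expression is nondecreasing in every entry of $\z$, and $\sum_ix_i=\sum_iz_i$. By
the lemma of Crandall and Tartar~\cite{CT}, a map of $\R^n$ that preserves the entrywise
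order and the sum of the entries is nonexpansive in $\ell_1$. Since $\St$ commutes with
shifts, comparing $\z$ with its shift by $e_j$ gives $\|\D_j\x\|_1\le\|\D_j\z\|_1$.
Summing over $j$ yields $h(\x)\le h(\z)$.

\medskip\noindent
\textbf{Isotropic TV.} Take $d=2$, $\tau=1/8$, and the grid $\Z_2\times\Z_{800}$. Let
$z_{r,2k}=kL$ and $z_{r,2k+1}=kL+r$ for $r\in\{0,1\}$ and $0\le k\le399$, and let
$L\to\infty$. The block of $\p$ at $(r,2k)$ is $(0,r)$, and for $k\le398$ the block at
$(r,2k+1)$ tends to $(0,1)$. Hence
\[
  x_{r,s}-z_{r,s}\longrightarrow(-1)^s\,(r-1)/8\qquad(1\le s\le798).
\]
For each $1\le k\le398$, the four pixels with $s\in\{2k,2k+1\}$ therefore contribute
$2L+o(1)$ to $h(\z)$ and $2L+\kappa+o(1)$ to $h(\x)$, where
$\kappa=(\sqrt5+\sqrt{65}-10)/8>0.03$. All entries of $\x-\z$ have modulus at most $1/2$,
so the contribution of each of the other eight pixels changes by at most $\sqrt2$. As
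$398\kappa>8\sqrt2$, we have $h(\x)>h(\z)$ for all large $L$.

\end{document}
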